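# A Short Proof that the Smoothest Density with Given Moments Exists and Is Unique

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hong and Kim (1995) showed that, among the densities in $W_m^2[0,1]$ whose first $n$ moments form a given interior point of the moment space, exactly one minimizes $\|f^{(m)}\|_{L^2}$, provided $n\ge m-1$. We give a short proof. An explicit formula recovers each admissible density from its $m$-th derivative and turns the problem into that of finding the shortest vector in a closed convex subset of $L^2[0,1]$. No Sobolev norm, coercivity estimate or weak compactness is used.

**KEYWORDS:** Moment, Roughness Penalty, Orthogonal Projection.

## 1. INTRODUCTION

For a probability measure $\mu$ on $[0,1]$, call $\left(\int t\,d\mu,\dots,\int t^n\,d\mu\right)$ its moment vector, and let $\mathsf M_n\subset\mathbb R^n$ be the convex set of all such vectors. The classical theory of this set is presented in Kreĭn and Nudel′man (1977). An interior point of $\mathsf M_n$ is the moment vector of many densities, and one may choose among them by minimizing a quadratic criterion. Weiss (1956) studied the criterion $\int f^2$. Hong and Kim (1995) studied the roughness

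$$J(f)=\int_0^1\big(f^{(m)}(t)\big)^2\,dt,\qquad m\ge1,$$

and Hong (2001) characterized its minimizer by methods of optimal control.

Write $\|\cdot\|$ for the norm of the real space $L^2=L^2[0,1]$. Let $W_m^2$ be the set of functions $f$ on $[0,1]$ for which $f,\dots,f^{(m-1)}$ are absolutely continuous and $f^{(m)}\in L^2$. Given $\mathbf c=(c_1,\dots,c_n)$ and $c_0=1$, the problem is the following.

**Problem (P1).** *Minimize $J(f)$ over*

$$S=\Big\{f\in W_m^2\ \Big|\ f\ge0\text{ on }[0,1],\quad L_if:=\int_0^1t^if(t)\,dt=c_i,\ \ i=0,\dots,n\Big\}.$$

The theorem of Hong and Kim states that (P1) has exactly one solution when $n\ge m-1$ and $\mathbf c$ is interior to $\mathsf M_n$. The purpose of this note is to prove it by simpler means.

## 2. EXISTENCE AND UNIQUENESS OF THE MINIMIZER

Hong and Kim work in the Sobolev norm. They show that $S$ is closed, obtain strict convexity of $J$ from its Gâteaux derivatives, and prove that $J$ is coercive on $S$ by a matrix computation. Weak compactness and weak lower semicontinuity then give a minimizer.

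Two general routes are also available. One can renorm $W_m^2$ by $\big(\sum_{i<m}(L_if)^2+J(f)\big)^{1/2}$ and minimize this norm, which requires the completeness of $W_m^2$ and a norm equivalence of Poincaré type. Or one can use the theory of splines in a convex subset of a Hilbert space (Laurent (1972), Micchelli and Utreras (1991)). The central issue on that route is whether the *image* of $S$ under $f\mapsto f^{(m)}$ is closed, since a linear image of a closed convex set need not be. Below we write this image as the *preimage* of a closed set under an explicit continuous map, so that the issue disappears.

The ingredients are classical. Taking $f^{(m)}$ as the unknown is a familiar device in optimal and shape-preserving interpolation; see de Boor (1976), Micchelli, Smith, Swetits and Ward (1985) and Irvine (1985). Lemma 2.2 is Peano's remainder argument applied to least squares approximation by polynomials. Lemma 2.1, which decides when $S$ is nonempty, uses the usual duality between moments and nonnegative polynomials. Its "if" part was proved by Hong and Kim through weak approximation of discrete measures, and a version for integrable densities is in Ambrozie (2011). Our contribution is only the combination of these ideas into a short proof.

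### 2.1 Background Mathematics

We use two textbook facts about convex sets.

**Proposition 2.1.** A nonempty closed convex subset of a Hilbert space has exactly one element of least norm.

**Proof.** This is the standard consequence of the parallelogram law; see Rudin (1987), Theorem 4.10. □

**Proposition 2.2.** Let $n\ge1$, let $A\subset\mathbb R^n$ be nonempty and convex, and let $\mathbf c\in\mathbb R^n$ not be an interior point of $A$. Then there is a nonconstant affine function $\ell$ with $\ell(\mathbf c)=0$ and $\ell\ge0$ on $A$.

**Proof.** This is the supporting hyperplane theorem; see Rockafellar (1970), Section 11. □

### 2.2 Existence and uniqueness

The first lemma serves only to identify the moment vectors for which (P1) is feasible.

**Lemma 2.1.** $S$ is nonempty if and only if $\mathbf c$ is an interior point of $\mathsf M_n$.

**Proof.** If $n=0$, then $\mathsf M_0=\mathbb R^0$ and $1\in S$. Let $n\ge1$, and let $D\subset\mathsf M_n$ be the nonempty convex set of moment vectors of densities in $W_m^2$. Thus $S\neq\emptyset$ means $\mathbf c\in D$. A nonconstant affine function $\ell$ defines a nonzero polynomial $q(t)=\ell(t,\dots,t^n)$, and the value of $\ell$ at the moment vector of $\mu$ is $\int q\,d\mu$.

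If $\mathbf c\notin D$, take $\ell$ from Proposition 2.2 with $A=D$. Then $q\ge0$ on $[0,1]$, for otherwise a smooth density supported where $q<0$ would give a point of $D$ with $\ell<0$. Hence $\ell\ge0$ on $\mathsf M_n$. But $\ell$ takes negative values arbitrarily near $\mathbf c$, so $\mathbf c$ is not interior to $\mathsf M_n$.

If $\mathbf c$ is not interior to $\mathsf M_n$, take $\ell$ with $A=\mathsf M_n$. Point masses show that $q\ge0$ on $[0,1]$. Since $q$ has finitely many zeros, $\ell>0$ on $D$, and so $\mathbf c\notin D$. □

Let $P$ be the orthogonal projection of $L^2$ onto the space $\Pi$ of polynomials of degree at most $m-1$, and put

$$(Vu)(t)=\int_0^tu(s)\,ds .$$

Since $|Vu(t)|\le\|u\|$, the operator $V$ is continuous on $L^2$.

**Lemma 2.2.** Let $n\ge m-1$ and $f_0\in S$. The continuous affine map $\Phi:L^2\to L^2$ given by

$$\Phi(u)=Pf_0+(I-P)V^mu$$

has the following properties.

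1. For every $u\in L^2$, $\ \Phi(u)\in W_m^2$ and $\Phi(u)^{(m)}=u$.
2. For every $f\in S$, $\ \Phi(f^{(m)})=f$.

**Proof.** The first property holds because $\Phi(u)$ differs from the $m$-fold integral $V^mu$ by an element of $\Pi$.

Let $f\in S$. Since $n\ge m-1$, the moment conditions make $f-f_0$ orthogonal to $\Pi$, so $Pf=Pf_0$. By Taylor's formula $f-V^mf^{(m)}\in\Pi$, so $(I-P)f=(I-P)V^mf^{(m)}$. Adding these two equalities gives the second property. □

**Theorem 2.1** (Hong and Kim)**.** Let $m\ge1$ and $n\ge m-1$, and let $\mathbf c$ be an interior point of $\mathsf M_n$ (equivalently, let $S$ be nonempty). Then problem (P1) has exactly one solution.

**Proof.** By Lemma 2.1 we may choose $f_0\in S$ and form $\Phi$. The set

$$C=\{g\in L^2\mid g\ge0\text{ a.e.},\ \ L_ig=c_i,\ \ i=0,\dots,n\}$$

is closed and convex in $L^2$, being the intersection of the nonnegative cone with closed hyperplanes. Hence $K=\Phi^{-1}(C)$ is closed and convex.

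A continuous function that is nonnegative almost everywhere on $[0,1]$ is nonnegative everywhere, so $S=C\cap W_m^2$. By Lemma 2.2, the maps $\Phi:K\to S$ and $f\mapsto f^{(m)}:S\to K$ are therefore well defined and inverse to each other. In particular $K$ is nonempty, and

$$J(\Phi(u))=\|u\|^2,\qquad u\in K .$$

By Proposition 2.1, $K$ has exactly one element $u^*$ of least norm. Thus $\Phi(u^*)$ is the one and only solution of (P1). □

**Remark.** The condition $n\ge m-1$ was used only to obtain $Pf=Pf_0$, and it cannot be dropped from the uniqueness statement. Suppose $n\le m-2$ and $c_i=1/(i+1)$, and let $r$ be the Legendre polynomial of degree $n+1$ on $[0,1]$. For all small $\varepsilon$, the function $1+\varepsilon r$ belongs to $S$ and has $J=0$. Hong and Kim noted the case $m=2$, $n=0$.

## REFERENCES

(1) Ambrozie, C.-G. (2011). A Riesz–Haviland type result for truncated moment problems with solutions in $L^1$. arXiv:1111.6555.

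(2) de Boor, C. (1976). On "best" interpolation. *Journal of Approximation Theory*, **16**, 28–42.

(3) Hong, C. (2001). Characterization of the smoothest density with given moments. *Journal of the Korean Statistical Society*, **30**.

(4) Hong, C. and Kim, C. (1995). Existence and uniqueness of the smoothest density with prescribed moments. *Journal of the Korean Statistical Society*, **24** (1).

(5) Irvine, L. D. (1985). *Minimal Norm Constrained Interpolation*, Ph.D. thesis, Old Dominion University; NASA Contractor Report 178001.

(6) Kreĭn, M. G. and Nudel′man, A. A. (1977). *The Markov Moment Problem and Extremal Problems*, American Mathematical Society, Providence.

(7) Laurent, P.-J. (1972). *Approximation et Optimisation*, Hermann, Paris.

(8) Micchelli, C. A., Smith, P. W., Swetits, J. and Ward, J. D. (1985). Constrained $L_p$ approximation. *Constructive Approximation*, **1**, 93–102.

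(9) Micchelli, C. A. and Utreras, F. I. (1991). Smoothing and interpolation in a convex subset of a Hilbert space: II. The semi-norm case. *RAIRO Modélisation Mathématique et Analyse Numérique*, **25**, 425–440.

(10) Rockafellar, R. T. (1970). *Convex Analysis*, Princeton University Press, Princeton.

(11) Rudin, W. (1987). *Real and Complex Analysis, 3rd edition*, McGraw-Hill, New York.

(12) Weiss, L. (1956). A certain class of solutions to a moment problem. *Annals of Mathematical Statistics*, **27**, 851–853.
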